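# Perfect Universal Steganography under a Distortion Constraint: Arbitrary Host Models and Markov Random Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Perfect universal steganography with a distortion constraint is studied for finite-alphabet hosts with arbitrary dependence, assuming a passive warden, uniform messages and a symmetric distortion measure. For every host length $n$ and every family of host distributions containing the uniform one, we prove that a keyless deterministic code exists which preserves each distribution exactly, never errs and never exceeds a prescribed distortion. Its expected payload is within $O(\log n)$ bits of the best possible with these guarantees and an unlimited key. If the distortion is of negative type, as squared error is, and is charged linearly against the payload, then not knowing the source costs at most the entropy of the family's sufficient statistic plus $O(\log n)$ bits.

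For stationary ergodic Markov random fields with entropy rate $h>0$, and additive distortion of negative type, we obtain a sharp threshold. A code can be perfect for all fields defined by cubic windows of up to $(1-\epsilon)(\log n)/h$ sites and still attain, under a hard distortion constraint, the capacity of a keyed encoder that knows the source. With windows of $(1+\epsilon)(\log n)/h$ sites the rate must vanish. Among additive distortions, negative type is also necessary for this result.

## I. Introduction

A steganographic encoder alters a host signal so that it carries a message, and it succeeds if a warden who inspects the result cannot tell. By Cachin's criterion [1] it is *perfect* when its output has exactly the distribution of the host. That distribution is seldom known, so one asks for a *universal* encoder, which is perfect for every distribution in a model. No model captures what an image means to a viewer, so the output must also stay close to the given host.

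Balado and Haughton [2] studied these requirements for memoryless hosts. Without a distortion constraint they showed how to implement the optimum scheme, permutation coding. They asked for the optimum rate with a constraint, and offered partitioned permutation coding as a suboptimal answer. For hosts with memory they proposed decorrelating first, and accepted that perfection would then be lost.

Three questions arise from their work. How much can be embedded in a finite host, perfectly and without a key, under a distortion constraint? How much is lost by not knowing the source? How much memory can the model have before that loss matters? We answer them for finite alphabets, a passive warden, uniform messages, and symmetric distortions that vanish on the diagonal.

1. For every model containing the uniform distribution, the optimum expected payload is the value of an entropy maximization, to within $O(\log n)$ bits. The converse allows an unlimited key. The code has no key, no error and no excess distortion (Theorem 1).
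2. If a distortion of negative type is charged linearly against the payload, universality costs at most $H(T)+O(\log n)$ bits, where $T$ is the sufficient statistic of the model. This holds at every $n$, without stationarity (Theorem 2).
3. For a stationary ergodic Markov field with entropy rate $h>0$, under a hard constraint on an additive distortion of negative type, preserving all local pattern counts is asymptotically free for windows below $(\log n)/h$ sites. Above that size the rate is zero (Theorem 3). For every additive distortion not of negative type, universality has a linear cost for some nearest-neighbor field (Theorem 4).

Theorem 1 is an existence result, and its codes have exponential size. For a fixed window and a fixed gap to capacity they yield linear-time codes.

Section II fixes the setting and Section III reviews earlier work. Sections IV, V and VI treat the three questions in turn, and Section VII concludes. Two matrix lemmas are proved in the Appendix.

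## II. Preliminaries

*a) Notation.* Logarithms are binary, $[r]=\{1,\dots,r\}$ and $t^+=\max(t,0)$. The two largest singular values of a matrix are $\sigma_1\ge\sigma_2$, and $\|\cdot\|$ is the Euclidean or spectral norm. A *self-coupling* of a probability mass function (pmf) $P$ is a pair $(X,Y)$ with both marginals equal to $P$. It is *symmetric* if $(Y,X)$ has the same law as $(X,Y)$.

*b) Setting.* Hosts belong to $\mathcal V^n$, where $|\mathcal V|=q\ge2$. A *model* $\mathcal P$ is any set of pmfs on $\mathcal V^n$. Two hosts have the same *type* if every $P\in\mathcal P$ gives them equal probability, and $T(x)$ is the type of $x$. Thus every $P\in\mathcal P$ is uniform on each type. For the memoryless model, $T$ is the histogram.

A *code* may use a secret key $K$, independent of the host $X$, which also supplies any randomness that the encoder needs. As in [2], [3], the number $r$ of messages may depend on the host. We also let it depend on the key. Given $(X,K)$, the message $M$ is uniform on $[r]$. The encoder sends $Y=e(X,M,K)$, and the decoder must always recover $M=d(Y,K)$. The embedding rate is $\rho=\frac1n\mathrm E\log r$. The code is *perfect for* $\mathcal P$ if $Y\sim P$ whenever $X\sim P\in\mathcal P$.

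A *cost* is a symmetric function $c:\mathcal V^n\times\mathcal V^n\to[0,\infty]$ with $c(x,x)=0$. The *gain* of a code under $P$ is
$$\Gamma(P)=n\rho-\mathrm E\,c(X,Y).$$
A distortion measure $s$ is a finite cost. The choice $c=\lambda s$ trades payload against average distortion. The hard constraint $s(x,y)\le nD$ corresponds to the cost $c_D$, which is $0$ where the constraint holds and $\infty$ elsewhere.

For any pmf $P$, define
$$F_c(P)=\max\{H(Y|X)-\mathrm E\,c(X,Y):\ (X,Y)\text{ a self-coupling of }P\}.\tag{1}$$
Then $0\le F_c(P)\le H(P)$. The objective is concave in the joint law and invariant under exchanging $X$ and $Y$, so some maximizer is symmetric. For any function $T$, let $F_c(P|T)$ be the same maximum restricted to $T(Y)=T(X)$. If $P_t$ denotes $P$ conditioned on $T=t$, then
$$F_c(P|T)=\sum_t\Pr\{T=t\}\,F_c(P_t).\tag{2}$$

## III. Prior Work and Problem History

Without a distortion constraint, Ryabko and Ryabko [3] gave keyless perfect codes for unknown Markov chains, which replace the host by another sequence of the same type. With a constraint, the capacity for a memoryless source is the single-letter maximum of $H(Y|X)$ over self-couplings with distortion at most $D$. This is due to Comesaña and Pérez-González [4] and to Wang and Moulin [5]. The codes of [5] become perfect through a secret permutation of all $n$ positions, and its authors remark that deterministic codes generally cannot be perfect. The partitioned codes of [2] need no key, but they fall short of that capacity (Section IV-C).

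Covering codes [6] and syndrome-trellis codes [7] control distortion but do not preserve a general host distribution. For Markov hosts, imperfect embedding by independent changes obeys a square root law [8]. Statistical restoration [9] matches second-order statistics approximately. Liu and Li [10] give one-shot bounds for information hiding with a failure probability and without a perfection requirement.

Several ideas used below come from elsewhere. The fact that an operation fixing a family of distributions preserves their sufficient statistic is a classical case of the Koashi–Imoto theorem [11]. Our codes are exactly balanced relatives of domatic partitions [12]. Their construction uses the standard expander decomposition [13], and random sampling that makes a graph nearly regular while retaining expansion, an idea developed in a different form in [14]. The inequality in Section V is a form of the convexity of the Sinkhorn negentropy, proved by Feydy et al. [15]. We include a short proof, and our contribution there is its use for coding. The scale $(\log n)/h$ and the arguments of Section VI-C follow ideas of Ornstein and Weiss [16], [17]. A related threshold for exact reconstruction of i.i.d. lattice labelings appears in [18].

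## IV. Involutive Codes as Steganographic Codes

An *involutive code* on a finite set $\Omega$ assigns to each $x$ a power of two $r(x)\ge1$, a label $d(x)\in[r(x)]$, and outputs $e(x,m)\in\Omega$ for $m\in[r(x)]$, such that
$$y=e(x,m)\ \Longrightarrow\ r(y)=r(x),\quad d(y)=m,\quad e(y,d(x))=x.\tag{3}$$
It is deterministic and keyless, and the decoder reads both the message and its length from $y$. By (3), its transition matrix under a uniform message is symmetric. If it preserves $T$, each $P\in\mathcal P$ therefore satisfies detailed balance, and the code is perfect for $\mathcal P$.

### A. Embedding rate

Let $\Delta_n=16\log\lceil n\log q\rceil+A_0$, where $A_0$ is an absolute constant.

**Theorem 1.** *Let $\mathcal P$ be any model, with type $T$, and let $c$ be any cost.*

*(a) There is an involutive code, depending only on $T$ and $c$, which preserves $T$, has $c(x,e(x,m))<\infty$ for all $x$ and $m$, and satisfies*
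$$\Gamma(P)\ge F_c(P|T)-\Delta_n\qquad\text{for all }P\in\mathcal P.$$

*(b) A code, keyed or not, that is perfect for a single pmf $P$ has $\Gamma(P)\le F_c(P)$. If $\mathcal P$ contains the uniform pmf, every code perfect for $\mathcal P$ preserves $T$ and has $\Gamma(P)\le F_c(P|T)$ for all $P\in\mathcal P$.*

*Proof of (b).* Given $(X,K)$, the output is uniform on $r$ distinct values. Hence
$$n\rho=H(Y|X,K)\le H(Y|X),\tag{4}$$
which gives the first claim.

Let $W$ be the transition matrix of the code, averaged over key and message. If it preserves the uniform pmf, it is doubly stochastic. If also $PW=P$, then
$$\sum_{x,y}W(x,y)\big(P(x)-P(y)\big)^2=\|P\|^2-2\|P\|^2+\|P\|^2=0.$$
So $W(x,y)>0$ forces $P(x)=P(y)$ for every $P\in\mathcal P$, that is, $T(x)=T(y)$. Now apply (4). ∎

Part (a) follows from (2) by applying the next proposition to each type, with $\ell=\lceil n\log q\rceil$.

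**Proposition 1.** *Let $|\Omega|=N\le2^\ell$, where $\ell$ is a positive integer. Let $c$ be a cost on $\Omega$ and $U$ the uniform pmf. There is an involutive code on $\Omega$, using only pairs of finite cost, with $\Gamma(U)\ge F_c(U)-16\log\ell-A_0$.*

### B. Code construction

Random binning gives each host a nearby representative of each message, but it preserves the distribution only approximately. We need bins of exactly equal size, joined by perfect matchings. We obtain them by cutting an optimal coupling into expanders and sampling from each one.

*Proof of Proposition 1.* Write $F=F_c(U)\le\ell$. The code with $r\equiv1$ and $e(x,1)=x$ has gain zero. By choosing $A_0$ large, we may therefore assume that $\ell$ exceeds any absolute constant. Put
$$b=\lceil16\log\ell\rceil,\qquad\delta=\ell^{-4}/50,\qquad\tau=2\ell^{-10}.$$

*1) Quantization step.* A symmetric maximizer of (1) gives a symmetric stochastic matrix $W$ with
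$$NF=\sum_{W(x,y)>0}W(x,y)\,v(x,y),\qquad v=\log(1/W)-c.$$
Call $xy$ an *edge* if $x\ne y$, $W(x,y)\ge2^{-2\ell}$ and $v(x,y)\ge b+2$. Its *level* is $(i,j)=(\lceil c\rceil,\lfloor\log(1/W)\rfloor)$, and we put $u(x,y)=j-i-b$. On every edge,
$$0\le v-b-2\le u\le2\ell,\qquad W\le2^{-j}\le2^{-b}.$$
There are at most $4\ell^2$ levels.

For symmetric edge weights $\omega$, define the *worth* as $\sum\omega(x,y)u(x,y)$, summed over ordered pairs. Degrees will always be weighted degrees.

The sum of $W(v-b-2)$ over all pairs with $W>0$ is $N(F-b-2)$. In each row, the diagonal contributes at most $1$, and the entries below $2^{-2\ell}$ contribute at most $2^\ell\cdot2\ell\,2^{-2\ell}\le1$. All other non-edges contribute negatively. Hence the weights $W$ have worth at least $N(F-b-4)$.

*2) Bipartition step.* Assign the vertices to two sides by independent fair coins. Give each crossing edge weight $2W$ and delete the others. The expected worth is unchanged, and the worth always lies in $[0,4\ell N]$.

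By Hoeffding's inequality, a given degree exceeds $1+1/\ell$ with probability at most $\exp(-\ell^{14}/2)$. The probability that any degree does so is thus below $1/(4\ell)$. Consequently some outcome has all degrees at most $1+1/\ell$ and worth at least $N(F-b-5)$.

Divide its weights by $1+1/\ell$, which loses worth at most $2N$. We now have bipartite weights $\omega$ with degrees at most $1$, with $\omega\le2^{1-j}$ on level $(i,j)$, and with worth at least $N(F-b-7)$.

*3) Decomposition step.* Start with one *piece* per level, namely the graph on $\Omega$ formed by the edges of that level. In a piece $G$, let $w_G(x)$ be the degree of $x$, and let $\mathrm{vol}(S)=\sum_{x\in S}w_G(x)$. Repeat the following operations for as long as possible.

- If $w_G(x)<\ell^{-3}$, remove $x$ from $G$.
- If $G$ has no such vertex, but has a set $S$ with $\mathrm{vol}(S)\le\mathrm{vol}(G)/2$ whose outgoing edges weigh less than $\ell^{-2}\mathrm{vol}(S)$, delete those edges and split $G$ in two.

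The first operation deletes total weight at most $4\ell^2N\ell^{-3}=4N/\ell$.

For the second, charge $\ell^{-2}w_G(x)$ to each $x\in S$. The volume of the piece containing $x$ lies in $[\ell^{-3},2^\ell]$ before a charge, and is at least halved by it. So $x$ is charged at most $2\ell$ times per level. Its initial degrees sum to at most $1$ over all levels, so the second operation deletes weight at most $2N/\ell$.

Deleting one unit of edge weight loses worth at most $4\ell$. Writing $u_G$ for the common value of $u$ on $G$, the final pieces satisfy
$$\sum_Gu_G\,\mathrm{vol}(G)\ge N(F-b-31).\tag{5}$$

Fix a final piece, with sides $\mathcal A$ and $\mathcal B$, and write $w=w_G$. Its degrees lie in $[\ell^{-3},1]$ and its conductance is at least $\ell^{-2}$. Cheeger's inequality [19, Ch. 13] says that a weighted graph with conductance at least $\phi$ has second normalized adjacency eigenvalue at most $1-\phi^2/2$. The $\mathcal A\times\mathcal B$ matrix $\Psi(x,y)=\omega(x,y)/\sqrt{w(x)w(y)}$, formed from the edges of the piece, therefore has
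$$\sigma_1(\Psi)=1,\qquad\sigma_2(\Psi)^2\le1-\ell^{-4}/2=1-25\delta.\tag{6}$$

*4) Sampling step.* For a piece of level $(i,j)$, let $r_G=2^{j-b}$. Each vertex $x$ independently chooses at most one pair $(G,m)$, with $x\in G$ and $m\in[r_G]$, taking each such pair with probability $w_G(x)/r_G$. This is possible because $\sum_Gw_G(x)\le1$. Independently, each vertex is declared *spare* with probability $3\delta$.

Fix $G$ again, and write $r=r_G$ and $p_x=w(x)/r$. Let $\mathcal A_m^+$ and $\mathcal B_m^+$ be the vertices on the two sides that chose $(G,m)$. Let $\mathcal A_m^-$ and $\mathcal B_m^-$ be their non-spare members. Define
$$Z(x,y)=\frac{\Psi(x,y)}{\sqrt{p_xp_y}}=\frac{r\,\omega(x,y)}{w(x)w(y)}\le2^{1-b}\ell^6\le\tau .$$
Then $\sum_yp_yZ(x,y)=1$ and $\sum_xp_xZ(x,y)=1$. In particular, the common expected size $t=\mathrm{vol}(G)/(2r)$ of $\mathcal A_m^+$ and $\mathcal B_m^+$ is at least $1/\tau$.

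We claim that, with positive probability, the following hold for all $G,m,m'$.

- (i) For every $x\in\mathcal A$, $\ \sum_{y\in\mathcal B_m^+}Z(x,y)\le1+\delta$ and $\sum_{y\in\mathcal B_m^-}Z(x,y)\ge1-4\delta$. The same holds with the sides exchanged.
- (ii) $|\mathcal A_m^+|,|\mathcal B_m^+|\ge(1-\delta)t$ and $|\mathcal A_m^-|,|\mathcal B_m^-|\le(1-2\delta)t$.
- (iii) The submatrix of $Z$ on $\mathcal A_m^+\times\mathcal B_{m'}^+$ has $\sigma_2^2\le1-23\delta$.

Each sum in (i), and each size in (ii) divided by $t$, is a sum of independent terms in $[0,\tau]$ with mean $1$ or $1-3\delta$. By Bernstein's inequality it deviates by more than $\delta$ with probability at most $2\exp(-\delta^2/(3\tau))$.

For (iii) we use Lemma A1 of the Appendix twice. The columns $a_y$ of $\Psi$ satisfy
$$\frac{\|a_y\|^2}{p_y}=\sum_x\frac{\omega(x,y)}{w(y)}Z(x,y)\le\tau .$$
Let $\Psi'$ have columns $a_y/\sqrt{p_y}$ for $y\in\mathcal B_{m'}^+$. Outside the failure event of the lemma, $\|\Psi'\Psi'^{\,t}-\Psi\Psi^t\|\le\delta$.

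Condition on any $\mathcal B_{m'}^+$ for which this bound and the upper bounds on row sums in (i) hold. Then $\|\Psi'\|^2\le1+\delta$, and the rows $a'_x$ of $\Psi'$ satisfy
$$\frac{\|a'_x\|^2}{p_x}=\sum_{y\in\mathcal B_{m'}^+}Z(x,y)^2\le2\tau.$$
The set $\mathcal A_m^+$ is independent of $\mathcal B_{m'}^+$, so the lemma also applies to the rows. By Weyl's inequality, each application raises $\sigma_2^2$ by at most $\delta$. With (6) this gives (iii).

There are $2^{O(\ell)}$ events in all, and each fails with probability at most $2^{O(\ell)}\exp(-\delta^2/(10\tau))$. Since $\delta^2/\tau=\ell^2/5000$, the claim follows.

*5) Matching step.* Fix an outcome satisfying (i)–(iii). As $\delta t\ge1$, we can choose sets
$$\mathcal A_m^-\subseteq\mathcal A_m\subseteq\mathcal A_m^+,\qquad\mathcal B_m^-\subseteq\mathcal B_m\subseteq\mathcal B_m^+$$
of size exactly $\lceil(1-2\delta)t\rceil$. The submatrix of $Z$ on $\mathcal A_m\times\mathcal B_{m'}$ has row and column sums in $[1-4\delta,1+\delta]$. It has $\sigma_2^2\le1-23\delta$, because passing to a submatrix cannot raise singular values. By Lemma A2, the edges of $G$ contain a perfect matching between $\mathcal A_m$ and $\mathcal B_{m'}$. Fix one for every pair $(m,m')$.

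For $x\in\mathcal A_m\cup\mathcal B_m$, set $r(x)=r_G$ and $d(x)=m$, and let $e(x,m')$ be the partner of $x$ in the set with label $m'$ on the opposite side. This is unambiguous, since each vertex chose at most one pair $(G,m)$. All remaining vertices get $r(x)=d(x)=1$ and $e(x,1)=x$. Property (3) holds.

The piece $G$ serves at least $(1-2\delta)\mathrm{vol}(G)$ vertices. Each has $\log r(x)-c(x,e(x,m'))\ge j-b-i=u_G$ for every $m'$. The left side of (5) is at most $2\ell N$, so the factor $1-2\delta$ loses at most $N$. Therefore $\Gamma(U)\ge F-b-32$. ∎

### C. Memoryless host

Take the memoryless model and an additive distortion $s(x,y)=\sum_is(x_i,y_i)$. Let $V$ be the number of rearrangements of a host within distortion $nD$ of it. By symmetry, $V$ depends only on the histogram. Moving to a uniformly chosen one of these rearrangements is a symmetric transition, so $F_{c_D}(U)=\log V$ on that type.

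No perfect code meeting the constraint can offer more than $V$ messages. Proposition 1 gives an average of at least $\log V-\Delta_n$ bits over the hosts of each histogram. This answers the question of [2], for a hard constraint, to within $O(\log n)$ bits.

*Example 1.* Take uniform 8-bit symbols, squared error and $D=1/2$. The upper bound of [2] equals $\frac12\log(2\pi e/3)\approx1.25$ bits/host element. Now change each symbol by $+1$ or $-1$ with probability $1/4$ each, suppressing changes that leave the alphabet. This self-coupling has distortion below $1/2$ and $H(Y|X)>1.48$. By Theorem 3 below, with $k=1$, keyless codes reach this rate. The bound of [2] thus limits partitioned permutation coding, but not perfect universal codes in general.

## V. The Cost of Universality

By Theorem 1, the cost of universality is governed by $F_c(P)-F_c(P|T)$. Forbidding every change that alters $T$ might forbid nearly all cheap changes. We show that this cannot happen for the usual distortions.

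A finite cost is of *negative type* if $\sum_{x,y}z(x)z(y)c(x,y)\le0$ whenever $\sum_xz(x)=0$. Examples are the Hamming distance, and the $\ell_1$ or squared Euclidean distance between the hosts or between any feature vectors computed from them. Nonnegative combinations of such costs are again of negative type. By Schoenberg's theorem [20], negative type implies that the matrix $\kappa(x,y)=2^{-c(x,y)}$ is positive semidefinite.

**Theorem 2.** *Let $c$ be of negative type. For every pmf $P$ and every function $T$,*
$$F_c(P|T)\ge F_c(P)-H(T(X)).\tag{7}$$
*Consequently, for every model $\mathcal P$ with type $T$ and every $P\in\mathcal P$, the gain of the code of Theorem 1(a) is at most $H(T(X))+\Delta_n$ below that of any keyed code that is perfect for $P$ alone.*

*Proof.* We first recall the Sinkhorn solution of (1), which holds for any finite cost. Minimize $\frac12a^t\kappa a-\sum_xP(x)\ln a(x)$ over vectors $a$ that are positive on the support of $P$ and zero elsewhere. A minimizer exists because $a^t\kappa a\ge\|a\|^2$ for $a\ge0$. Call it $a_P$, and put $g_P=\kappa a_P>0$. Stationarity gives
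$$a_P(x)g_P(x)=P(x),\qquad\text{and hence}\qquad a_P^t\kappa a_P=1.\tag{8}$$
Only (8) is used below.

The pmf $\pi(x,y)=a_P(x)\kappa(x,y)a_P(y)$ is a self-coupling of $P$. Every self-coupling satisfies $H(X,Y)\le-\mathrm E\log\pi(X,Y)$, with equality for $\pi$. Therefore
$$F_c(P)=\mathrm E_P\log g_P-\mathrm E_P\log a_P=H(P)+2\,\mathrm E_P\log g_P.\tag{9}$$

Now use positive semidefiniteness. For any pmf $Q$, the Jensen and Cauchy–Schwarz inequalities give
$$\mathrm E_Q\log\frac{g_P}{g_Q}\le\log\sum_xa_Q(x)g_P(x)=\log\big(a_Q^t\kappa a_P\big)\le0.$$
With (9) applied to $Q$, this becomes
$$F_c(Q)\ge H(Q)+2\,\mathrm E_Q\log g_P.\tag{10}$$
Take $Q=P_t$ and average over $t$. We obtain $F_c(P|T)\ge H(X|T)+2\,\mathrm E_P\log g_P$, which is (7). The last assertion follows from Theorem 1. ∎

Equality holds in (7) when $c=0$. If the probabilities in the model depend on the host only through $J$ features with values in $\{0,\dots,n\}$, the total loss is at most $J\log(n+1)+\Delta_n$.

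We need one more consequence of (10). Let $X=(X_1,X_2)\sim Q$, with marginals $Q_1,Q_2$. Let $c=c_1+c_2$, where $c_i$ is of negative type and acts on the $i$-th part. The vector $a_{Q_1}\otimes a_{Q_2}$ satisfies (8) for $P=Q_1\otimes Q_2$. So (9) and (10) give
$$F_c(Q)\ge F_{c_1}(Q_1)+F_{c_2}(Q_2)-I(X_1;X_2).\tag{11}$$

## VI. Hosts with Memory

### A. Models and capacity

Hosts are now arrays on $\Lambda=[L]^\nu$, with $\nu$ fixed and $n=L^\nu$. The distortion is additive, $s(x,y)=\sum_is(x_i,y_i)$.

A *$k$-window* is a cube of side $k$ inside $\Lambda$, and its content is a *pattern*. The *$k$-frame* is the set of sites with some coordinate below $k$ or above $L-k+1$. For $1\le k\le L$, the model $\mathcal P_k$ consists of all pmfs
$$P(x)=\varphi(x_{\rm frame})\prod_{k\text{-windows }B}\psi(x_B),\qquad\varphi,\psi\ge0.$$
It contains the uniform pmf, and $\mathcal P_1$ is the memoryless model.

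The type $T_k$ consists of the content of the frame and the histogram of patterns. Indeed, $P(x)$ depends only on these data, and doubling a single value of $\varphi$ or $\psi$ in the uniform pmf separates hosts on which they differ. For $j\le k$, every $j$-window either shares its lowest corner with a $k$-window or lies in the $k$-frame. Hence $\mathcal P_j\subseteq\mathcal P_k$, and $T_k$ determines $T_j$.

Let $\mu$ be a stationary field on $\mathbb Z^\nu$, with marginals $\mu_R$ and entropy rate $h$. We call it a *Markov field of span $k_0$* if $\mu_\Lambda\in\mathcal P_{k_0}$ for all $L\ge k_0$. This covers stationary Markov chains of any finite order, and translation-invariant Gibbs measures with finite-range interactions at any temperature. Define
$$C(D)=\lim_{L\to\infty}\frac1n\max\{H(Y|X):\ X,Y\sim\mu_\Lambda,\ \mathrm E\,s(X,Y)\le nD\}.\tag{12}$$
By (4), this bounds the rate of perfect codes that know $\mu$, use a key, and meet the constraint only on average.

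**Theorem 3.** *Let $s$ be additive and of negative type, and let $D>0$. Let $\mu$ be a stationary ergodic Markov field of span $k_0$ with $h>0$. Then the limit (12) exists, and the following hold for $k=k(n)\ge k_0$ and $X\sim\mu_\Lambda$.*

*(a) If $\limsup k^\nu h/\log n<1$, the codes of Theorem 1(a) for $\mathcal P_k$ and $c_D$ satisfy*
$$\mathrm E\Big|\frac1n\log r(X)-C(D)\Big|\to0.$$
*These codes do not depend on $\mu$, and $s(x,e(x,m))\le nD$ for every host and message.*

*(b) If $\liminf k^\nu h/\log n>1$, every sequence of codes perfect for $\mathcal P_k$ has $\rho\to0$, whatever its key and distortion.*

For instance, let $k\to\infty$ with $k^\nu=o(\log n)$. One sequence of codes is then eventually perfect, and capacity achieving, for all such fields of all spans. The proof occupies the next two subsections.

### B. Embedding distortion control

Theorem 2 does not apply to $c_D$, which takes infinite values. We use it with linear costs and show that the resulting distortion concentrates.

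For a finite set of sites $R$, write $F_\lambda(R)=F_{\lambda s}(\mu_R)$. This is translation invariant and lies in $[0,|R|\log q]$. It is subadditive over disjoint unions, since $H(Y|X)\le H(Y_1|X_1)+H(Y_2|X_2)$. By tiling, $F_\lambda(R)/|R|$ converges to a limit $f(\lambda)$ along boxes whose sides all tend to infinity. The function $f$ is nonnegative, nonincreasing, convex and Lipschitz on $[0,\infty)$.

**Lemma 1.** *Let $\mu$ be stationary and ergodic, and let $R$ run through boxes whose sides all tend to infinity. Let $(X,Y)$ be arbitrary self-couplings of $\mu_R$, and put $\iota=-\log p(Y|X)$. For every $\lambda\ge0$, the variable*
$$V_\lambda=\frac{\iota-\lambda s(X,Y)}{|R|}-f(\lambda)$$
*satisfies $\mathrm E\,V_\lambda^+\to0$.*

*Proof.* Fix a cube $B_0$ of side $j$, and take $a,g,\kappa$ as in (8) for $\mu_{B_0}$ and the cost $\lambda s$. There are $j^\nu$ translates $o$ of the grid of $j$-cubes. Let $W_o$ be the channel that applies $\kappa(x,y)a(y)/g(x)$ independently on each cube of grid $o$ inside $R$, and outputs uniform symbols at the remaining sites.

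Put $\iota_o=-\log W_o(Y|X)$. Since $\mathrm E\,2^{\iota-\iota_o}\le1$, we have $\mathrm E(\iota-\iota_o)^+\le1$. Averaging over the grids gives
$$\iota-\lambda s(X,Y)\le j^{-\nu}\sum_{j\text{-cubes }B\subseteq R}\big(\log g(X_B)-\log a(Y_B)\big)+E_R,$$
where $E_R\ge0$ and $\mathrm E\,E_R/|R|\to0$.

Apply the mean ergodic theorem to $X$ and to $Y$ separately. By (9), the right side divided by $|R|$ converges in mean to $F_\lambda(B_0)/j^\nu$. Let $j\to\infty$. ∎

We also use a truncation. Suppose $(X,Y)$ is a symmetric self-coupling of $P$ with $T(Y)=T(X)$. Replacing $Y$ by $X$ whenever $s(X,Y)>nD$ leaves a coupling with the same properties. Fano's inequality then gives
$$F_{c_D}(P|T)\ge H(Y|X)-1-\Pr\{s(X,Y)>nD\}\,n\log q.\tag{13}$$

**Proposition 2.** *Let $\mu$ be stationary and ergodic, let $s$ be additive and of negative type, and let $D>0$. For each $L$, let $T$ be any function of the host, with $H(T(X))=o(n)$. Then the limit (12) exists, and*
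$$\lim_{L\to\infty}\frac1nF_{c_D}(\mu_\Lambda|T)=C(D)=\min_{\lambda\ge0}\{f(\lambda)+\lambda D\}.$$

*Proof.* Call the minimum $\tilde C(D)$. It is concave, and so continuous for $D>0$. The maximum in (12) is at least $F_{c_D}(\mu_\Lambda|T)$ and at most $F_\lambda(\Lambda)+\lambda nD$. It thus suffices to prove $\liminf F_{c_D}(\mu_\Lambda|T)/n\ge\tilde C(D')-\epsilon$ for all $0<D'<D$ and $\epsilon>0$.

Because $f$ may have corners, we use two multipliers. There are points of differentiability $\lambda_1,\lambda_2>0$, with $D_i=-f'(\lambda_i)$, and positive weights with $\theta_1+\theta_2=1$, such that
$$\sum_i\theta_iD_i<D,\qquad\sum_i\theta_i\big(f(\lambda_i)+\lambda_iD_i\big)>\tilde C(D')-\epsilon.\tag{14}$$
To see this, let $\lambda^*$ attain $\tilde C(D')$. If $\lambda^*>0$, take $\lambda_1<\lambda^*<\lambda_2$ close to it. Then $D_2\le D'\le D_1$, so $\sum_i\theta_iD_i$ can be made arbitrarily close to $D'$. If $\lambda^*=0$, then $0\le-f'\le D'$ wherever $f'$ exists, and a small $\lambda_1=\lambda_2$ works.

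Cut $\Lambda$ along its first axis into boxes $R_1,R_2$ with $|R_i|/n\to\theta_i$. Let $X_i$, $Y_i$ and $s_i$ denote the restrictions to $R_i$, and put $c=\lambda_1s_1+\lambda_2s_2$. Let $(X,Y)$ be a symmetric coupling attaining $F_c(\mu_\Lambda|T)$.

The entropies per site of $R_1$, $R_2$ and $\Lambda$ all tend to $h$, so $I(X_1;X_2)=o(n)$. By (7) and (11),
$$\sum_i|R_i|f(\lambda_i)-o(n)\le H(Y|X)-\mathrm E\,c\le\sum_i\big(H(Y_i|X_i)-\lambda_i\mathrm E\,s_i\big).\tag{15}$$

Let $V^{(i)}_\lambda$ be the variable of Lemma 1 for $(X_i,Y_i)$. The right side of (15) equals $\sum_i|R_i|\big(f(\lambda_i)+\mathrm E\,V^{(i)}_{\lambda_i}\big)$. The positive parts of the $V^{(i)}_{\lambda_i}$ vanish in mean, so (15) forces $\mathrm E|V^{(i)}_{\lambda_i}|\to0$ for both $i$.

For $0<|\eta|<\lambda_i$,
$$f(\lambda_i)-f(\lambda_i+\eta)-\eta\frac{s_i}{|R_i|}=V^{(i)}_{\lambda_i+\eta}-V^{(i)}_{\lambda_i}.$$
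By Lemma 1, the positive part of this expression vanishes in mean. Letting $\eta\to0$ from each side shows that $s_i/|R_i|\to D_i$ in mean.

Hence $\Pr\{s(X,Y)>nD\}\to0$ by (14). Also $\liminf H(Y|X)/n\ge\tilde C(D')-\epsilon$, by (14) and (15). Apply (13). ∎

### C. Window size

**Lemma 2.** *Let $\mu$ be stationary and ergodic with $h>0$. If $\limsup k^\nu h/\log n<1$, then $H(T_k)=o(n)$. If $\liminf k^\nu h/\log n>1$, then $H(X|T_k)=o(n)$.*

*Proof.* We use the Shannon–McMillan theorem for $\mathbb Z^\nu$ [21]. For each $\eta>0$, it gives sets of at most $2^{j^\nu(h+\eta)}$ *typical* patterns of side $j$ whose total probability tends to $1$ as $j\to\infty$. Entropies are bounded below by exhibiting descriptions, whose expected lengths they cannot exceed.

*1) Small windows.* Since $T_k$ determines $T_j$ for $j\le k$, we may enlarge $k$ so that $k^\nu h/\log n\to1-\epsilon$ for some $0<\epsilon<1$. Put $j=\lceil\eta k\rceil$ and tile $\mathbb Z^\nu$ by $j$-cubes.

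Among the $O(n/j^\nu)$ tiles meeting $\Lambda$, mark the atypical ones, using one bit per tile. Then list all symbols within sup-distance $k$ of a marked tile. For fixed $\eta$, the expected length is
$$O(n/j^\nu)\big(1+o(1)(j+2k)^\nu\big)=o(n).$$
This reveals every $k$-window that meets a marked tile.

Each other $k$-window is covered by typical tiles of total volume at most $(k+2j)^\nu$. For small $\eta$ and large $n$, its pattern belongs to a fixed list of size at most
$$j^\nu2^{(k+2j)^\nu(h+\eta)}\le n^{1-\epsilon/2}.$$
The pattern counts of these windows take $O(n^{1-\epsilon/2}\log n)$ bits, and the frame takes $O(kn/L)$. Thus $H(T_k)=o(n)$.

*2) Large windows.* We may reduce $k$ so that $j=k-1$ satisfies $j^\nu h/\log n\to1+\epsilon$ for some $\epsilon>0$. Call a $j$-window *old* if its pattern also occurs in a $j$-window with a lexicographically earlier corner.

Fix any of the $j^\nu$ translates of the grid of $j$-cubes, and describe $X$ as follows. List the sites outside the complete tiles verbatim. For each complete tile give a two-bit flag, followed by a $\lceil\log n\rceil$-bit pointer to an earlier copy if the tile is old. If it is not old, give its index among the typical patterns when it has one, and its content otherwise. The host can be rebuilt in lexicographic order, even when copies overlap. Therefore
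$$nh\le H(X)\le n(h+\eta)+o(n)-(j^\nu h-\log n-1)\,\mathrm E\{\text{number of old tiles}\},$$
uniformly over the grids.

Summing over the grids, the expected number of old windows is $O(\eta n)+o(n)$. It is therefore $o(n)$, since $\eta$ is arbitrary. The same argument applies to the reversed order. So the expected number of $j$-windows whose pattern occurs elsewhere in $\Lambda$ is $o(n)$.

Given $T_k$, now visit the sites $z$ outside the frame in lexicographic order. Consider the $k$-window whose highest corner is $z$. The $j$-window at its lowest corner is already known. If the histogram shows just one $k$-window with this lower pattern, it reveals $X_z$. Otherwise we list $X_z$, and in that case the lower pattern occurs elsewhere in $\Lambda$. The expected length of this list is $o(n)$. ∎

*Proof of Theorem 3.* Proposition 2 gives the existence of $C(D)$. In case (a), Lemma 2, Proposition 2 and Theorem 1 give $\rho\to C(D)$. For an involutive code, $\iota=\log r(X)$. As $s(X,Y)\le nD$, Lemma 1 at a minimizing $\lambda$ gives $\mathrm E\big(\frac1n\log r(X)-C(D)\big)^+\to0$. These two limits imply convergence in mean.

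In case (b), Theorem 1(b) and (4) give $n\rho\le H(Y|T_k(Y))=H(X|T_k)$, which is $o(n)$ by Lemma 2. ∎

### D. Linear-time encoding

Under the hypotheses of Theorem 3, fix $k\ge k_0$ and a side $L_0\ge k$. Tabulate the code of Theorem 1(a) for $\mathcal P_k$ and $c_D$ on a cube of side $L_0$. Tile $\Lambda$ with such cubes, apply the table to each complete tile, and leave the other sites unchanged.

The product code is involutive and meets the hard constraint. It preserves the frame and pattern histogram of each tile. A $k$-window not contained in a tile meets that tile only in its frame, so the code preserves $T_k$ and is perfect for $\mathcal P_k$.

By stationarity, its rate tends to that of the table. By Theorem 3(a), this is within any prescribed $\epsilon$ of $C(D)$ once $L_0$ is large enough for $\mu$ and $\epsilon$. Encoding and decoding take $O(n)$ table look-ups. The table is exponential in $L_0^\nu$ but does not grow with $n$.

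### E. Distortions not of negative type

**Theorem 4.** *Let $s$ be an additive distortion that is not of negative type. There are $D>0$, $\epsilon>0$ and a stationary ergodic Markov field $\mu$ of span $2$ with the following properties along even $L$. Some involutive codes perfect for $\mu_\Lambda$ meet the hard constraint $nD$ and have $\rho\to h$. Every code perfect for $\mathcal P_2$, with average distortion at most $nD$ under $\mu$, has $\rho\le h-\epsilon$.*

*Proof.* Take a zero-sum vector on $\mathcal V$ that violates the negative type inequality. Its normalized positive and negative parts are pmfs $\alpha,\beta$ with disjoint supports. Write $s(\alpha,\beta)$ for the mean distortion between independent draws from them. We can choose $D$ with
$$s(\alpha,\beta)<D<\tfrac12\big(s(\alpha,\alpha)+s(\beta,\beta)\big).\tag{16}$$

Color $\mathbb Z^\nu$ as a checkerboard. A fair coin $\Theta$ assigns $\alpha$ to one color and $\beta$ to the other, and the symbols are independent given $\Theta$. This field is stationary and ergodic, with $h=\frac12(H(\alpha)+H(\beta))$. Its pmf on $\Lambda$ is $\frac12\prod_i(\alpha+\beta)(x_i)$ if neighboring symbols always come from different supports, and zero otherwise. So it has span $2$.

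For the first claim, let $\pi$ be an independent, uniformly chosen permutation of the sites that exchanges the two colors, and put $Y_i=X_{\pi(i)}$. This is a symmetric self-coupling with $\mu_\Lambda(Y)=\mu_\Lambda(X)$. Given $X$, the output is uniform on the hosts with the same histogram and the opposite coin. Thus $H(Y|X)\ge nh-q\log(n+1)$.

Given $\pi$ and $\Theta$, each term of $s(X,Y)$ has mean $s(\alpha,\beta)$ and is independent of all but at most two others. Chebyshev's inequality gives $\Pr\{s(X,Y)>nD\}\to0$. Now apply (13) and Theorem 1(a) to the model $\{\mu_\Lambda\}$.

For the second claim, a code perfect for $\mathcal P_2$ preserves the frame, and hence the coin. Given $\Theta$, each pair $(X_i,Y_i)$ is then a self-coupling of $\alpha$ or of $\beta$. Average the couplings of each kind over the sites and the coin. By (4) and concavity,
$$\rho\le\frac1n\sum_iH(Y_i|X_i,\Theta)\le\tfrac12(H_\alpha+H_\beta),$$
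where $H_\alpha$ and $H_\beta$ are the conditional entropies of the two averaged couplings.

The mean of their distortions is at most $D$, so by (16) they cannot both be product couplings. The right side is therefore below $h$. By compactness it is at most $h-\epsilon$, with $\epsilon>0$ independent of $L$. ∎

## VII. Concluding Remarks

With a passive warden and uniform messages, exact perfection, error-free decoding and a hard distortion constraint are compatible without a key. For models containing the uniform pmf, a key would add only $O(\log n)$ bits of expected payload. For ergodic Markov fields and additive distortions of negative type, the encoder can preserve all pattern counts below the threshold of Theorem 3 with no loss of rate, so decorrelation is unnecessary. If the true source lies outside the model, perfection is not guaranteed, but every detector that depends only on $T$ still returns the same value on host and output.

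Involutive codes also give an exact form of the duality with distributed source coding suggested in [2]. By (3), $X=e(Y,d(X))$, and under any pmf of the model $d(X)$ is uniform on $[r(Y)]$ given $Y$. The steganographic decoder is thus a lossless compressor of $X$ for a receiver holding $Y$, with mean length exactly $H(X|Y)$.

We have not optimized $\Delta_n$ or treated the critical window size. Active wardens, and codes whose complexity is polynomial in the inverse gap to capacity for hosts with memory, are left for further work.

## Appendix

**Lemma A1.** *Let $a_i$ be vectors of dimension at most $N$, and let $\xi_i$ be independent Bernoulli variables with means $p_i>0$. Suppose $\|a_i\|^2\le2\tau p_i$ and $\|\sum_ia_ia_i^t\|\le2$. For $0<\delta\le1$,*
$$\Pr\Big\{\Big\|\sum_i\Big(\frac{\xi_i}{p_i}-1\Big)a_ia_i^t\Big\|>\delta\Big\}\le2N\exp\Big(-\frac{\delta^2}{10\tau}\Big).$$

*Proof.* The matrix Bernstein inequality [22] applies to independent centered symmetric matrices $S_i$ of order at most $N$, with $\|S_i\|\le R$ and $\|\sum_i\mathrm E\,S_i^2\|\le v$. It bounds $\Pr\{\|\sum_iS_i\|>\delta\}$ by $2N\exp(-\delta^2/(2v+2R\delta/3))$. Here $R=2\tau$. Also $\mathrm E\,S_i^2\preceq2\tau a_ia_i^t$, so we may take $v=4\tau$. ∎

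**Lemma A2.** *Let $0<\delta<1/18$. Let $Z$ be a nonnegative square matrix of order at least $2$, with row and column sums in $[1-4\delta,1+\delta]$. If $\sigma_2(Z)^2<1-18\delta$, the positive entries of $Z$ contain a perfect matching.*

*Proof.* Suppose not. By Hall's theorem, some set of rows $S$ has all its positive entries in a set of columns $R$ with $|R|<|S|$. The sets $S,S^c,R,R^c$ are nonempty, because all row and column sums are positive.

Compress $Z$ to a $2\times2$ matrix, using the normalized indicator vectors of $S,S^c$ on the left and of $R,R^c$ on the right. The $(S,R^c)$ entry is zero. The diagonal entries are at least
$$\frac{(1-4\delta)|S|}{\sqrt{|S||R|}}\qquad\text{and}\qquad\frac{(1-4\delta)|R^c|}{\sqrt{|S^c||R^c|}},$$
and both exceed $1-4\delta$. The determinant is thus at least $(1-4\delta)^2$.

Compression cannot raise singular values, so $\sigma_1(Z)\sigma_2(Z)\ge(1-4\delta)^2$. The row and column sums give $\sigma_1(Z)\le1+\delta$. Hence $\sigma_2(Z)^2\ge(1-4\delta)^4(1+\delta)^{-2}\ge1-18\delta$, a contradiction. ∎
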